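\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}
\usepackage[a4paper,textwidth=15.5cm]{geometry}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{defn}[theorem]{Definition}
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cB}{\mathcal{B}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\norm}[1]{\lVert#1\rVert}

\title{Which Activation Functions Give Neuronized Priors\\ the Optimal Contraction Rate?}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A neuronized prior writes each regression coefficient as a Gaussian weight times an activation function of a shifted Gaussian input. Shin and Liu gave two kinds of activation functions that yield the optimal posterior contraction rate. We determine all fixed activation functions that do, for sparse linear regression with known error variance, bounded signals, polynomially more predictors than observations, and a sparse eigenvalue condition. The criterion is that one explicit function, the separation cost, grows logarithmically. Necessity follows from a finite-sample lower bound that holds for every normalized design and every hyper-prior on the bias and the global scale.

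For nonnegative non-decreasing activations $T$ with a freely chosen bias, there is a gap. If $T(t+1)/T(t)$ is unbounded, the optimal rate is attained along a subsequence, and along the whole sequence under a mild growth condition. Otherwise every tuning loses at least a factor $\sqrt{\log p}$, provided the sparsity $s$ satisfies $s\log^2p=o(n)$. In the same setting, ReLU and GELU are optimal, while softplus, sigmoid and SiLU lose exactly this factor, and tanh is inconsistent. With zero bias, the criterion covers all Gaussian global-local priors with a fixed local scale distribution. If the local scale has a finite positive and a finite negative moment, a polynomial lower bound on its tail is necessary and sufficient. Without the negative moment, even a bounded local scale can be optimal.
\end{abstract}

\section{Introduction}

Suppose that $n$ responses follow the linear model
\begin{equation}\label{eq:model}
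y=X\theta+\epsilon,\qquad \epsilon\sim N(0,I_n),
\end{equation}
with a fixed $n\times p$ design $X$, and that the true vector $\theta_0$ has at most $s$ nonzero entries. When $p$ is much larger than $n$, the benchmark for a posterior distribution is contraction around $\theta_0$ at the \emph{optimal rate}
\begin{equation}\label{eq:opt}
\sqrt{s\log p/n}\ \ \text{in the $l_2$ norm},\qquad s\sqrt{\log p/n}\ \ \text{in the $l_1$ norm}.
\end{equation}

Many sufficient conditions are known. \citet{csv} treated spike-and-slab priors in regression. For Gaussian scale mixtures, \citet{pss} gave general conditions in the normal means model. \citet{sl} showed in regression that polynomial tails and a small enough global scale suffice, and \citet{song} studied sharp constants for such tails in the normal means model.

Less is known in the other direction. \citet{cv} showed that light-tailed slabs overshrink large signals. \citet[Theorem 7]{csv} showed that the full posterior under a Laplace prior is suboptimal, and \citet{pss} used this example to discuss the necessity of their conditions. \citet{bdpp} proved suboptimality for some global-local priors whose local scales are absent or light-tailed. These results concern particular families in the normal means model. We are not aware of a necessary and sufficient condition for general scale distributions in high-dimensional regression.

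The neuronized priors of \citet{shin} give this question a concrete form.

\begin{defn}[Neuronized prior]\label{def:np}
Let $T:\R\to\R$ be a Borel function. Given a bias $\alpha_0$ and a global scale $\tau_w>0$, set
\[
\theta_j=T(\alpha_j-\alpha_0)\,w_j,\qquad \alpha_j\sim N(0,1),\quad w_j\sim N(0,\tau_w^2),
\]
with all $\alpha_j$ and $w_j$ independent. A hyper-prior is a probability distribution for $(\alpha_0,\tau_w)$ on $\cA\times(0,\infty)$, where $\cA\subset\R$ is the set of admissible biases. Point masses are allowed.
\end{defn}

Theorems 5.1 and 5.2 of \citet{shin} state that \eqref{eq:opt} is attained by the ReLU function with a random bias, and by $T(t)=\exp\{t^2/(2r-2)\}$, $r\ge2$, with zero bias. We ask how far these theorems extend to other activation functions. Throughout, $T$ and $\cA$ are fixed, while the hyper-prior may change with the problem. Under the regularity conditions of Section~\ref{sec:rates}, we obtain the following answers.

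\begin{itemize}
\item \emph{A characterization.} We attach a function $K$ to the pair $(T,\cA)$. Some hyper-prior attains \eqref{eq:opt} if and only if $K(\rho)=O(\log\rho)$. Neither smoothness nor monotonicity of $T$ is assumed.
\item \emph{A gap created by the bias.} Let $T$ be nonnegative and non-decreasing, let $\cA=\R$, and let $s\log^2p=o(n)$. Then either \eqref{eq:opt} is attained, at least along a subsequence, or a factor $\sqrt{\log p}$ is lost. In particular, smoothing ReLU into softplus costs exactly this factor. Smoothing it into GELU, which we treat separately, does not change the rate.
\item \emph{The role of heavy tails.} For $\cA=\{0\}$ and local scales with a finite positive and a finite negative moment, we prove a converse to the polynomial-tail condition. A bounded activation function shows that the negative moment cannot be dropped.
\end{itemize}

Section~\ref{sec:cost} defines $K$ and gives two ways to estimate it. Section~\ref{sec:rates} relates $K$ to posterior contraction, and Section~\ref{sec:class} applies the result to classes of activation functions. Section~\ref{sec:disc} discusses limitations. All proofs are in the Supplementary Materials.

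\section{The Separation Cost of a Neuronized Prior}\label{sec:cost}

\subsection{Flat scale distributions}

Let $\alpha\sim N(0,1)$, with density $\phi$ and distribution function $\Phi$. Write $\cF$ for the set of distribution functions of
\[
\lambda=\tau\,|T(\alpha-a)|,\qquad a\in\cA,\ \tau>0 .
\]
Given the hyper-parameters, the $\theta_j$ are independent Gaussian scale mixtures with a common mixing distribution in $\cF$. The set $\cF$ is closed under rescaling.

A sparse prior needs a spike of very small scales, and it must leave some mass for much larger scales. We normalize the spike to be the event $\{\lambda\le1\}$.

\begin{defn}[Separation cost]\label{def:K}
Let $\rho,r\ge e$. A distribution function $F$ on $[0,\infty)$ is \emph{$\rho$-flat} if
\[
F(x)\le x^{1/\rho}F(1)\qquad\text{for all }x\ge e .
\]
For such $F$, put
\[
c(F;r)=\log F(1)-\log\int_{[r,\infty)}\lambda^{-1}\,dF(\lambda).
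\]
The \emph{separation cost} of $(T,\cA)$ is
\[
K(\rho)=\inf\{c(F;\rho):\ F\in\cF\text{ is $\rho$-flat}\},\qquad \inf\emptyset=\infty .
\]
\end{defn}

The simplest way to be $\rho$-flat is to have $F(1)\ge1-1/(2\rho)$, because this implies $F(1)\ge e^{-1/\rho}$. Flatness is weaker than this. It allows most of the mass to lie outside the spike, as long as that mass sits at scales so large that the likelihood rejects them. The factor $\lambda^{-1}$ in $c(F;r)$ is proportional to the height of a Gaussian density with scale $\lambda$.

\begin{lemma}\label{lem:basic}
The function $K$ is non-decreasing, and $K(\rho)\ge\frac32\log\rho$ for all $\rho$ above an absolute constant.
\end{lemma}

\subsection{Estimating the cost}

With a free bias, the input can be moved to any place where $|T|$ rises quickly.

\begin{lemma}\label{lem:up}
Let $\cA=\R$. Suppose that $t\le b$, $0<\delta\le1$, $m>0$, $H\ge1$ and $r\ge e$ satisfy
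\[
|T|\le m/r\ \text{ on }(-\infty,t],\qquad m\le|T|\le Hm\ \text{ on }[b,b+\delta].
\]
Then for every $\rho\ge e$ there is a $\rho$-flat $F\in\cF$ with
\[
c(F;r)\le\tfrac12\big(\sqrt{2\log\rho}+b-t+1\big)^2+\log(rH/\delta)+1 .
\]
\end{lemma}

Conversely, if very small scales are rare, the cost is bounded below in terms of the right tail.

\begin{lemma}\label{lem:low}
\emph{(a)} Suppose there are $q>0$ and numbers $v(a)>0$ such that $V_a=|T(\alpha-a)|/v(a)$ satisfies
\[
\sup_{a\in\cA}\E V_a^{-q}<\infty,\qquad G(x):=\sup_{a\in\cA}P(V_a\ge x)\to0\quad(x\to\infty).
\]
Then there is $c>0$ such that $K(\rho)\ge-\log G(c\rho)$ for all large $\rho$.

\emph{(b)} Suppose that $c_1\min(1,|t|)\,U(t)\le|T(t)|\le U(t)$ for all $t$, where $c_1>0$ and $U>0$, and that
\[
\omega_U(x):=\sup_{|t-t'|\le x}U(t)/U(t')<\infty\qquad\text{for all }x>0 .
\]
Then there is $c>0$ such that, for all large $\rho$, $K(\rho)\ge x^2/2$ whenever $\omega_U(x)<c\rho$.
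\end{lemma}

\section{Posterior Contraction Rates}\label{sec:rates}

We write $a_n\succ b_n$ if $a_n/b_n\to\infty$, $a_n\succeq b_n$ if $b_n=O(a_n)$, and $a_n\asymp b_n$ if each is of the order of the other. The quantities $p=p_n$, $s=s_n\ge1$ and $X$ depend on $n$. Fix $B\ge1$ and let
\[
\Theta=\{\theta\in\R^p:\ \norm{\theta}_0\le s,\ \norm{\theta}_\infty\le B\}.
\]
The posterior \emph{contracts at rate} $\varepsilon_n$ in a given norm if, for some constant $C$,
\[
\sup_{\theta_0\in\Theta}\E_{\theta_0}\Pi\big(\norm{\theta-\theta_0}>C\varepsilon_n\mid y\big)\to0 .
\]
A rate is \emph{attainable} if this holds for some sequence of hyper-priors. An attainable rate $\varepsilon_n$ is the \emph{best rate} if every attainable rate is $\succeq\varepsilon_n$.

\medskip
\noindent\textbf{Regularity conditions.} There are constants $\kappa\in(0,1)$ and $c_0>0$ such that:

\noindent(A1) Dimensions: $n\le p^{1-\kappa}$, $s\log p=o(n)$, and $\log p_{n+1}=O(\log p_n)$.

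\noindent(A2) Normalization: $\norm{X_j}_2^2\le n$ for every column $X_j$.

\noindent(A3) Sparse eigenvalues: for some $\bar s\succ s$, $\norm{Xv}_2^2\ge c_0n\norm{v}_2^2$ whenever $\norm{v}_0\le\bar s$.
\medskip

The last part of (A1) only keeps the dimensions from skipping long ranges. \citet{shin} use (A3) with $\bar s=s\log n$.

\subsection{A lower bound for all designs and hyper-priors}

Our first theorem is non-asymptotic and needs no eigenvalue condition.

\begin{theorem}\label{thm:lower}
There is an absolute constant $C_0$ with the following property. Assume \emph{(A2)} and $p\ge C_0n$, and let $M>0$ satisfy
\[
C_0\le M^2\le\min\Big\{\tfrac13K\big((p/n)^{1/4}\big),\ n/s\Big\}.
\]
For every set of $s$ coordinates there is $\theta_0\in\Theta$, equal to $\pm M/\sqrt n$ on this set and to zero elsewhere, such that for every hyper-prior
\[
\E_{\theta_0}\Pi\Big(\norm{\theta-\theta_0}_2^2\le\frac{sM^2}{10n}\ \text{ or }\ \norm{\theta-\theta_0}_1\le\frac{sM}{10\sqrt n}\ \Big|\ y\Big)\le2e^{-sM^2/72}.
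\]
\end{theorem}

The hyper-prior may even be chosen with knowledge of $\theta_0$. The proof shows that each value of $(\alpha_0,\tau_w)$ fails in one of three ways: the null coefficients are too spread out, dense models have much larger evidence than sparse ones, or the signals are shrunk to zero. Obtaining posterior lower bounds by comparing prior masses is the method of \citet{castillo}. Here we compare with two determinant bounds on the evidence, which hold for all data and all designs satisfying (A2).

\citet{shin} also assume that the nonzero coefficients satisfy $\theta_{0,j}^2\succ s\log p/n$. The vector in Theorem~\ref{thm:lower} has this property when $M^2\succ s\log p$. For bounded $s$, that assumption therefore does not rescue any activation function that we show to be suboptimal. We do not impose it below.

\subsection{An upper bound and the characterization}

\begin{theorem}\label{thm:upper}
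Assume \emph{(A1)--(A3)}. For each $n$, let $\rho\ge p^5$, let $F\in\cF$ be $\rho$-flat, and let $L\ge\max\{c(F;p^5),\log\rho\}$. Suppose that $sL\le n$ and $\bar s\succ sL/\log\rho$. Fix $(\alpha_0,\tau_w)$ so that $p^2\sqrt n\,\tau_w|T(\alpha-\alpha_0)|$ has distribution function $F$. Then the posterior contracts at rate $\sqrt{sL/n}$ in $l_2$, and at rate $sL/\sqrt{n\log\rho}$ in $l_1$.
\end{theorem}

Once the very large scales allowed by flatness have been removed, the proof follows the usual scheme of bounding the evidence and the effective dimension \citep{csv,sl}.

Take $\rho=p^5$ and $L=K(p^5)+1$. Together, the two theorems say that every attainable $l_2$ rate satisfies
\begin{equation}\label{eq:sandwich}
\varepsilon_n^2\succeq\min\Big\{1,\ \frac sn\,K\big((p/n)^{1/4}\big)\Big\},\qquad\text{and that}\quad \varepsilon_n^2=\frac sn\,K(p^5)\ \text{ is attainable}
\end{equation}
when $sK(p^5)=o(n)$ and $\bar s\succ sK(p^5)/\log p$. Under these conditions, the best rate is determined up to constants whenever $K(\rho^2)=O(K(\rho))$. The logarithmic case needs nothing beyond (A1)--(A3).

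\begin{corollary}\label{cor:iff}
Under \emph{(A1)--(A3)}, the following are equivalent for every Borel function $T$ and every set of biases $\cA$.
\begin{enumerate}
\item[(i)] $K(\rho)=O(\log\rho)$ as $\rho\to\infty$.
\item[(ii)] The optimal rate \eqref{eq:opt} is attainable in $l_1$ or in $l_2$.
\item[(iii)] The optimal rate is attained in both norms by deterministic hyper-parameters that depend on the problem only through $n$ and $p$.
\end{enumerate}
\end{corollary}

We call $(T,\cA)$ \emph{optimal} when these statements hold. By (i), optimality does not depend on the design or on the sparsity level. By (iii), a hyper-prior can never make an activation function optimal if fixed hyper-parameters cannot.

\section{Classification of Activation Functions}\label{sec:class}

\subsection{Monotone activations with a free bias}

Let $T$ be nonnegative, non-decreasing and not identically zero. Define
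\[
\omega(x)=\sup_{t:\,T(t+x)>0}\frac{T(t+x)}{T(t)}\in[1,\infty],\qquad \gamma=\inf_{x>0}\frac{\log\omega(x)}{x}\in[0,\infty].
\]
The function $\log\omega$ is non-decreasing and subadditive. Hence $\gamma=\lim_{x\to\infty}x^{-1}\log\omega(x)$ by Fekete's lemma, and $\gamma=\infty$ exactly when $\omega(1)=\infty$.

Put $g_k=\log T(k+1)-\log T(k)$ for integers $k$ with $T(k)>0$. We call $T$ \emph{tame} if either $g_k$ does not tend to infinity as $k\to+\infty$, or $g_{k+1}\le g_k^C$ for some $C\ge1$ and all large $k$. This excludes only extremely fast or erratic growth. For example, $\exp(e^t)$ is tame.

\begin{theorem}\label{thm:gap}
Let $T$ be nonnegative, non-decreasing and not identically zero, let $\cA=\R$, and assume \emph{(A1)--(A3)}.
\begin{enumerate}
\item[(a)] If $\gamma=\infty$, the optimal rate is attained along a subsequence of sample sizes. If $T$ is also tame, then $(T,\R)$ is optimal.
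\item[(b)] If $0<\gamma<\infty$, then $K(\rho)/\log^2\rho\to1/(2\gamma^2)$. When $s\log^2p=o(n)$, the best rates are
\[
\sqrt{s/n}\,\log p\ \text{ in }l_2,\qquad s\log p/\sqrt n\ \text{ in }l_1 .
\]
\item[(c)] If $\gamma=0$, then $K(\rho)/\log^2\rho\to\infty$. When $s\log^2p=o(n)$, every attainable rate is of strictly larger order than the corresponding rate in \emph{(b)}.
\end{enumerate}
\end{theorem}

Thus, when $s\log^2p=o(n)$, no such activation has a best squared $l_2$ rate $s(\log p)^b/n$ with $1<b<2$. The reason is subadditivity. Either some translate of $T$ rises by an arbitrarily large factor over a unit interval, or all translates rise at most exponentially. In the second case, gaining a polynomial factor in $p$ requires an input of order $\log p$, and the Gaussian log-density of that input is of order $-\log^2p$.

\subsection{Activation functions used in neural networks}

Several common activations change sign or are not monotone. Lemmas~\ref{lem:up} and~\ref{lem:low} still apply to them. Recall that softplus is $\log(1+e^t)$, sigmoid is $1/(1+e^{-t})$, GELU is $t\Phi(t)$, and SiLU is $t/(1+e^{-t})$. ELU equals $t$ for $t>0$ and $e^t-1$ otherwise. Leaky ReLU is $\max(t,ct)$ with a fixed $c\in(0,1)$.

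\begin{proposition}\label{prop:table}
Let $\cA=\R$, and assume \emph{(A1)--(A3)} and $s\log^2p=o(n)$. Then the entries of Table~\ref{tab} hold.
\end{proposition}

\begin{table}[h]
\centering
\begin{tabular}{|l|l|l|}
\hline
Activation function & $K(\rho)$ for large $\rho$ & Squared $l_2$ rate\\
\hline
ReLU, GELU, $\Phi$ & $\asymp\log\rho$ & best rate $s\log p/n$\\
softplus, sigmoid, $e^t$, SiLU & $\asymp\log^2\rho$ & best rate $s\log^2p/n$\\
identity, leaky ReLU, ELU & $\succeq\rho^2$ & $\succeq\min\{1,\,sp^{1/2}n^{-3/2}\}$\\
tanh & $=\infty$ & $\succeq1$ (inconsistent)\\
\hline
\end{tabular}
\caption{Worst-case contraction over $\Theta$, with an arbitrary hyper-prior on $(\alpha_0,\tau_w)$.}\label{tab}
\end{table}

\subsection{Zero bias and global-local priors}

Now let $\cA=\{0\}$ and $V=|T(\alpha)|$. Any distribution on $[0,\infty)$ is the distribution of $V$ when $T$ is its quantile function composed with $\Phi$. This case therefore contains every Gaussian global-local prior with a fixed local scale distribution and an arbitrary proper prior on the global scale.

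\begin{theorem}\label{thm:tails}
Assume \emph{(A1)--(A3)}, and suppose that $\E V^q+\E V^{-q}<\infty$ for some $q>0$. Then $(T,\{0\})$ is optimal if and only if there is $C>0$ such that $P(V\ge x)\ge x^{-C}$ for all large $x$.
\end{theorem}

Sufficiency is essentially the result of \citet{sl}. Necessity shows that, within this class, the polynomial tails in Theorem 5.2 of \citet{shin} cannot be made lighter. The next two examples show what happens when the bias is freed or the negative moment is removed.

\begin{proposition}\label{prop:ex}
\emph{(a)} Let $T(t)=\exp\{\operatorname{sign}(t)|t|^\nu\}$ with $1<\nu<2$. Then $K(\rho)\asymp(\log\rho)^{2/\nu}$ for $\cA=\{0\}$, whereas $K(\rho)\asymp\log\rho$ for $\cA=\R$.

\emph{(b)} Let $T(t)=\exp(-e^{-t})$, so that $0<V<1$. Then $K(\rho)\le3\log\rho+1$ for all large $\rho$, already for $\cA=\{0\}$.
\end{proposition}

By (a) and \eqref{eq:sandwich}, with $\bar s\succeq s\log p$ and $s\log^2p=o(n)$, every power of $\log p$ inside the gap of Theorem~\ref{thm:gap} occurs when the bias is zero. The gap is thus an effect of the bias.

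By (b), a global-local prior with a bounded, continuously distributed local scale can be optimal. Our construction uses an enormous global scale, with $\log\tau_w$ of order $p^{10}$, and is not a practical proposal. Sparsity arises there because the likelihood rejects very diffuse components, a mechanism related to the diffusing priors of \citet{nh}.

\section{Discussion}\label{sec:disc}

For a tame, nonnegative, non-decreasing activation function with a free bias, optimality is decided by whether $T(t+1)/T(t)$ is unbounded. The steep part may lie anywhere on the line. It is at the origin for ReLU, at $-\infty$ for $\Phi$, and at both ends for horseshoe-type activations. This is why $\Phi$ and the sigmoid, although similar in shape, have different rates.

The results have several limits. They concern the full posterior and not its mode or mean. They assume a known error variance and bounded signals, and they do not cover hyper-parameters estimated from $y$. The characterization requires $p$ to exceed $n$ by a polynomial factor. Finally, the two bounds in \eqref{eq:sandwich} evaluate $K$ at different powers of $p$. They do not determine the rate when $K$ grows polynomially, and we do not claim that the third row of Table~\ref{tab} is sharp.

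\newpage
\appendix
\centerline{\Large\bf Supplementary Materials}

\section{Proofs of Main Results}

In the proofs of Theorems~\ref{thm:lower} and~\ref{thm:upper} we put $Z=X/\sqrt n$ and $\beta=\sqrt n\,\theta$. The columns of $Z$ have norm at most one. The likelihood ratio of $\beta$ against zero is
\[
R_\beta=\exp\big(y^\top Z\beta-\norm{Z\beta}_2^2/2\big),
\]
and $\E_{\beta_0}(R_\beta/R_{\beta_0})=1$. We write $\xi$ for a standard Gaussian variable independent of the scales.

\bigskip
\noindent\emph{Proof of Lemma~\ref{lem:basic}.}
Increasing $\rho$ makes flatness more restrictive and does not decrease $c(F;\rho)$. So $K$ is non-decreasing. If $F$ is $\rho$-flat, Fubini's theorem gives
\begin{align*}
\int_{[\rho,\infty)}\frac{dF(\lambda)}\lambda
&\le\int_\rho^\infty\frac{F(x)-F(1)}{x^2}\,dx
\le F(1)\int_\rho^\infty\frac{x^{1/\rho}-1}{x^2}\,dx\\
&=\frac{F(1)}\rho\Big(\frac{\rho^{1/\rho}}{1-1/\rho}-1\Big).
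\end{align*}
The last bracket is $O(\rho^{-1}\log\rho)$, so it is at most $\rho^{-1/2}$ for large $\rho$. \qed

\bigskip
\noindent\emph{Proof of Lemma~\ref{lem:up}.}
Put $z=\sqrt{2\log\rho}$, and let $F$ be the distribution function of $\lambda=(r/m)|T(\alpha-z+t)|$. If $\alpha\le z$, then $\lambda\le1$. Hence $F(1)\ge\Phi(z)\ge1-1/(2\rho)$, and $F$ is $\rho$-flat. If $\alpha\in[z+b-t,\,z+b-t+\delta]$, then $r\le\lambda\le rH$. Therefore
\[
\int_{[r,\infty)}\lambda^{-1}dF\ge\frac{\delta\,\phi(z+b-t+1)}{rH}.
\]
The claim follows from $F(1)\le1$ and $\log\sqrt{2\pi}<1$. \qed

\bigskip
\noindent\emph{Proof of Lemma~\ref{lem:low}.}
(a) Let $F\in\cF$ be $\rho$-flat with $\rho\ge2/q$. It is the distribution function of $\tau V_a$ for some $\tau>0$ and $a\in\cA$. Markov's inequality gives $F(1)\le C\tau^{-q}$. Choose $x_0$ with $G(x_0)\le1/2$, and put $x=\max(e,x_0\tau)$. Then
\[
\tfrac12\le F(x)\le x^{1/\rho}F(1)\le Cx^{q/2}\tau^{-q}.
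\]
The right side tends to zero as $\tau\to\infty$. So $\tau\le1/c$ for a constant $c>0$ that does not depend on $a$ or $\rho$. Thus $x$ is bounded, and the same display gives $F(1)\ge1/4$ for large $\rho$. Also $\int_{[\rho,\infty)}\lambda^{-1}dF\le G(c\rho)/\rho$. Hence $c(F;\rho)\ge\log(\rho/4)-\log G(c\rho)$, which proves (a).

(b) Take $v(a)=U(-a)$. Then
\[
\frac{c_1\min(1,|\alpha-a|)}{\omega_U(|\alpha|)}\le V_a\le\omega_U(|\alpha|).
\]
Since $\omega_U(x)\le\omega_U(1)^{x+1}$, the function $\phi(t)\omega_U(|t|)^{1/2}$ is bounded and integrable. As $|t-a|^{-1/2}$ is locally integrable, $\sup_a\E V_a^{-1/2}<\infty$. Moreover, if $\omega_U(x)<w$, then $G(w)\le P(|\alpha|>x)\le e^{-x^2/2}$. Now apply (a). \qed

\bigskip
\noindent\emph{Proof of Theorem~\ref{thm:lower}.}
Put $\rho=(p/n)^{1/4}$ and $\eta=1/(4\rho)$. By the choice of $C_0$, we may assume that $\rho$ and $M$ exceed any given absolute constant.

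Let $\beta_0$ equal $\pm M$ on the given coordinates and zero elsewhere. The average of $\norm{Z\beta_0}_2^2$ over all sign patterns is at most $sM^2$. Fix signs with $\norm{Z\beta_0}_2^2\le sM^2$. Since $sM^2\le n$, the vector $\theta_0=\beta_0/\sqrt n$ lies in $\Theta$. Define
\[
\psi(x)=\min(x^2,M|x|),\qquad \cB=\Big\{\beta:\ \sum_{j=1}^p\psi(\beta_j-\beta_{0,j})\le sM^2/10\Big\}.
\]
The set $\cB$ contains both balls in the statement, so it suffices to bound its posterior mass.

Fix a value $h$ of the hyper-parameters. Under the corresponding prior $\Pi_h$, the $\beta_j$ are independent copies of $\lambda\xi$, where $\lambda$ has a distribution function $F\in\cF$. Put
\[
m=\E(1+\lambda^2)^{-1/2},\qquad \chi(\lambda)=\min(\lambda^2,\lambda^{-1}),\qquad u=\E\chi(\lambda)/m .
\]

\emph{Step 1: the evidence.} Let $D=\operatorname{diag}(\lambda_1,\dots,\lambda_p)$ and $A=I_p+DZ^\top ZD$. Integrating over $\beta$ given the scales, we get for every $y$
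\[
\int R_\beta\,d\Pi_h=\E\Big[(\det A)^{-1/2}\exp\big(\tfrac12y^\top ZDA^{-1}DZ^\top y\big)\Big]\ge I_h:=\E(\det A)^{-1/2}.
\]
Hadamard's inequality gives $\det A\le\prod_j(1+\lambda_j^2)$. The arithmetic--geometric mean inequality gives $\det A=\det(I_n+ZD^2Z^\top)\le(1+\sum_j\lambda_j^2/n)^n$. If all $\lambda_j\le\eta x$ with $x\ge e$, the last bound is at most $(1+\rho^2x^2/16)^n\le(\rho x)^{2n}$. Consequently,
\begin{equation}\label{eq:ev}
I_h\ge m^p,\qquad I_h\ge F(\eta x)^p(\rho x)^{-n}\quad\text{for all }x\ge e .
\end{equation}

\emph{Step 2: the prior mass of $\cB$.} Let $a_0=\E e^{-\psi(\lambda\xi)}$ and $a_1=\E e^{-\psi(\lambda\xi-M)}$. By Markov's inequality and symmetry,
\begin{equation}\label{eq:chernoff}
\Pi_h(\cB)\le e^{sM^2/10}a_0^{p-s}a_1^s .
\end{equation}
We have $a_1\le a_0$. Indeed, the upper level sets of $e^{-\psi}$ are centered intervals, and shifting such an interval cannot increase its mass under a centered Gaussian.

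For fixed $\lambda>0$, the density of $\lambda\xi$ on $\{|x|>M\}$ is at most $\phi(1/\lambda)/\lambda$. This is at most $\chi(\lambda)/2$, because $\phi(v)\le1/2$ and $v^3\phi(v)\le1/2$ for $v\ge0$. Splitting at $|x|=M$ gives
\[
\E\big(e^{-\psi(\lambda\xi)}\mid\lambda\big)\le(1+2\lambda^2)^{-1/2}+e^{-M^2}\chi(\lambda),
\]
which also holds for $\lambda=0$. Furthermore,
\[
(1+\lambda^2)^{-1/2}-(1+2\lambda^2)^{-1/2}\ge\frac{\lambda^2}{2(1+2\lambda^2)^{3/2}}\ge\frac{\chi(\lambda)}{11}.
\]
For $M\ge2$ we obtain $a_0\le m(1-u/20)$. Thus \eqref{eq:chernoff} yields
\begin{equation}\label{eq:null}
\Pi_h(\cB)\le m^p\exp(sM^2/10-pu/20).
\end{equation}

\emph{Step 3: comparison.} We show that, for every $h$,
\begin{equation}\label{eq:key}
\Pi_h(\cB)\le e^{-3sM^2/4}I_h .
\end{equation}
Let $F_\eta(x)=F(\eta x)$, which belongs to $\cF$. The following cases cover all possibilities.

\emph{Case 1: $u\ge20n/p$.} Then \eqref{eq:key} follows from \eqref{eq:null}, the first bound in \eqref{eq:ev}, and $sM^2\le n$.

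\emph{Case 2: $u<20n/p=20\rho^{-4}$, and $F_\eta$ is not $\rho$-flat.} For $\lambda>\eta$ we have $(1+\lambda^2)^{-1/2}\le\eta^{-2}\chi(\lambda)$. Hence $m\le F(\eta)+320\rho^{-2}m$, and so $F(\eta)\ge m\exp(-640\rho^{-2})$ for large $\rho$. There is $x\ge e$ with $F(\eta x)>x^{1/\rho}F(\eta)$. Since $p=n\rho^4$, the second bound in \eqref{eq:ev} gives
\[
I_h\ge m^p\exp\big\{n\big[(\rho^3-1)\log x-640\rho^2-\log\rho\big]\big\}\ge m^pe^{n}
\]
for large $\rho$. Together with \eqref{eq:null} and $sM^2\le n$, this proves \eqref{eq:key}.

\emph{Case 3: $F_\eta$ is $\rho$-flat.} Note that $F(\eta)\le F(1/4)\le5m/4$. By the definition of $K$ and Lemma~\ref{lem:basic},
\[
\int_{[1/4,\infty)}\lambda^{-1}dF\le\eta^{-1}e^{-K(\rho)}F(\eta)\le5\rho\,me^{-K(\rho)}\le5me^{-K(\rho)/3}\le5me^{-M^2}.
\]
For $\lambda\ge1/4$ we use
\[
\E\big(e^{-\psi(\lambda\xi-M)}\mid\lambda\big)\le\frac1{\lambda\sqrt{2\pi}}\int e^{-\psi(x)}dx\le\frac1\lambda .
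\]
For $\lambda<1/4$ we use $e^{-\psi(x)}\le e^{-x^2}+e^{-M^2}$, which gives
\[
\E\big(e^{-\psi(\lambda\xi-M)}\mid\lambda\big)\le e^{-M^2/(1+2\lambda^2)}+e^{-M^2}\le2e^{-8M^2/9}.
\]
Hence $a_1\le m(3e^{-8M^2/9}+5e^{-M^2})\le me^{-0.85M^2}$ for large $M$. Inserting this and $a_0\le m$ into \eqref{eq:chernoff}, and using $I_h\ge m^p$, proves \eqref{eq:key}.

\emph{Step 4: conclusion.} Let $I>0$ be the average of $I_h$ under the hyper-prior. Then $\Pi(\cB)\le e^{-3sM^2/4}I$, and $\int R_\beta\,d\Pi\ge I$ for every $y$. On the event $\{R_{\beta_0}\le e^{2sM^2/3}\}$,
\[
\Pi(\cB\mid y)\le e^{2sM^2/3}I^{-1}\int_{\cB}\frac{R_\beta}{R_{\beta_0}}\,d\Pi .
\]
The right side has expectation $e^{2sM^2/3}\Pi(\cB)/I\le e^{-sM^2/12}$. Finally, $\log R_{\beta_0}=\norm{Z\beta_0}_2^2/2+\epsilon^\top Z\beta_0$. The event can therefore fail only if $\epsilon^\top Z\beta_0>sM^2/6$, which has probability at most $e^{-sM^2/72}$. \qed

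\bigskip
\noindent\emph{Proof of Theorem~\ref{thm:upper}.}
Under the prior, $\beta_j=p^{-2}\lambda_j\xi_j$ with independent $\lambda_j\sim F$. All statements below hold for large $n$, uniformly over $\theta_0\in\Theta$. Note that $5\log p\le\log\rho\le L\le n\le p$.

Put $\Lambda=e^{p^2}$ and $\lambda_j^*=\max_{i\le j}\lambda_i$. Since $p/\rho\le1/2$, flatness gives for $1\le j\le p$
\begin{equation}\label{eq:giant}
\E\big[1/\lambda_j^*;\ \lambda_j^*>\Lambda\big]\le\int_\Lambda^\infty\frac{F(x)^j}{x^2}\,dx\le2F(1)^je^{-p^2/2}.
\end{equation}
Let $\Pi'$ be the prior conditioned on $\lambda_p^*\le\Lambda$. Its coordinates are still independent.

\emph{Step 1: the truncated prior.} Flatness gives $F(1)/F(\Lambda)\ge e^{-p^2/\rho}\ge1-p^2/\rho\ge1/2$. Call coordinate $j$ \emph{large} if $|\beta_j|>1/p$. The probability $q$ of this event under $\Pi'$ satisfies
\[
q\le p^2/\rho+e^{-p^2/2}\le2p^2/\rho,\qquad\text{so that}\quad pq\le\rho^{-1/3}.
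\]
By the definition of $L$ and \eqref{eq:giant} with $j=1$, we have $\int_{[p^5,\Lambda]}\lambda^{-1}dF\ge F(1)e^{-L}/2$. Hence, on $[-p^3,p^3]$, the continuous part of the law of $\beta_j$ under $\Pi'$ has density at least $\phi(1)p^2e^{-L}/4$. Since $|\beta_{0,j}|\le B\sqrt n$, it follows that $\Pi'(|\beta_j-\beta_{0,j}|\le1/p)\ge e^{-L}$. The set $\cB_0=\{\norm{\beta-\beta_0}_\infty\le1/p\}$ therefore satisfies
\[
\Pi'(\cB_0)\ge(1-pq)e^{-sL}\ge e^{-sL}/2 .
\]

\emph{Step 2: the evidence.} With $\Delta=\beta-\beta_0$,
\[
\log(R_\beta/R_{\beta_0})=\epsilon^\top Z\Delta-\norm{Z\Delta}_2^2/2 .
\]
On $\cB_0$ we have $\norm{Z\Delta}_2\le\norm{\Delta}_1\le1$. Let $\bar\Delta$ be the mean of $\Delta$ under $\Pi'(\cdot\mid\cB_0)$. Jensen's inequality gives
\[
J:=\int\frac{R_\beta}{R_{\beta_0}}\,d\Pi'\ge\tfrac12\exp\big(-sL+\epsilon^\top Z\bar\Delta-\tfrac12\big),
\]
where $\epsilon^\top Z\bar\Delta$ is centered Gaussian with variance at most one. Thus the event
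\[
\mathcal E=\big\{J\ge e^{-2sL},\ \ \norm{\epsilon}_2^2\le2n,\ \ \norm{Z^\top\epsilon}_\infty\le2\sqrt{\log p}\big\}
\]
has probability tending to one.

\emph{Step 3: very large scales.} By (A3), every column of $Z$ has squared norm at least $c_0$. With $D=\operatorname{diag}(\lambda_1,\dots,\lambda_p)$, the prior mean of $R_\beta/R_{\beta_0}$ given the scales is at most
\[
e^{\norm{\epsilon}_2^2/2}\det(I_n+p^{-4}ZD^2Z^\top)^{-1/2}\le\frac{p^2e^{\norm{\epsilon}_2^2/2}}{\sqrt{c_0}\,\lambda_p^*}.
\]
The complement of $\{\lambda_p^*>\Lambda\}$ contributes $F(\Lambda)^pJ\ge F(1)^pJ$ to $\int(R_\beta/R_{\beta_0})\,d\Pi$. So on $\mathcal E$, \eqref{eq:giant} with $j=p$ gives
\[
\Pi(\lambda_p^*>\Lambda\mid y)\le2c_0^{-1/2}p^2\exp(n+2sL-p^2/2)\to0 .
\]
It remains to prove contraction for the posterior based on $\Pi'$.

\emph{Step 4: contraction.} Let $k=\lceil9sL/\log\rho\rceil$. Under $\Pi'$, the probability of at least $k$ large coordinates is at most $(pq)^k\le e^{-3sL}$. By Fubini's theorem, the posterior probability of this event, multiplied by $1_{\mathcal E}$, has expectation at most $e^{-sL}$.

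Suppose now that fewer than $k$ coordinates are large. Write $\Delta=\Delta'+\Delta''$, where $\Delta'$ is the restriction of $\Delta$ to the large coordinates and the support of $\beta_0$. Then $\norm{\Delta''}_1\le1$ and
\[
\norm{\Delta'}_0\le k':=11sL/\log\rho\le\bar s .
\]
By (A3), $\norm{Z\Delta}_2^2\ge c_0\norm{\Delta'}_2^2/2-1$. Since $k'\log p\le3sL$, on $\mathcal E$ we have
\[
\log(R_\beta/R_{\beta_0})\le2\sqrt{3sL}\,\norm{\Delta'}_2+2\sqrt{\log p}-\tfrac14c_0\norm{\Delta'}_2^2+\tfrac12 .
\]
For a large constant $C$ depending on $c_0$, this is at most $-3sL$ whenever $\norm{\Delta'}_2\ge C\sqrt{sL}$. On $\mathcal E$, such vectors have posterior mass at most $e^{-sL}$. All remaining vectors satisfy
\[
\norm{\Delta}_2\le C\sqrt{sL}+1,\qquad \norm{\Delta}_1\le C\sqrt{k'sL}+1 .
\]
Dividing by $\sqrt n$ gives the two rates. \qed

\bigskip
\noindent\emph{Proof of Corollary~\ref{cor:iff}.}
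Under (i), apply Theorem~\ref{thm:upper} with $\rho=p^5$ and $L=K(p^5)+1\asymp\log p$. The distribution $F$ can be chosen as a function of $p$ alone, which gives (iii). Clearly (iii) implies (ii).

If (i) fails, there are $\rho_k\to\infty$ with $K(\rho_k)/\log\rho_k\to\infty$. Let $n_k$ be the first $n$ with $p_n^{\kappa/4}\ge\rho_k$. By (A1), $\log p_{n_k}=O(\log p_{n_k-1})=O(\log\rho_k)$. Along $n=n_k$, we therefore have
\[
K\big((p/n)^{1/4}\big)\ge K(\rho_k)\succ\log p,\qquad n/s\succ\log p .
\]
Theorem~\ref{thm:lower} applies with $M^2\succ\log p$, so (ii) fails. \qed

\bigskip
\noindent\emph{Proof of Theorem~\ref{thm:gap}.}
(a) We apply Lemma~\ref{lem:up} with $r=\rho$ and $m=T(b)$. It gives $K(\rho)=O(\log\rho)$ whenever $b-t$ is bounded and $\log(H/\delta)=O(\log\rho)$.

If $T(t)=0$ for some $t$, take a fixed $b$ with $T(b)>0$, $\delta=1$ and $H=T(b+1)/T(b)$. This works for every $\rho$. From now on let $T>0$. Since $\omega(1)=\infty$, the sequence $(g_k)_{k\in\mathbb Z}$ is unbounded.

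Suppose that $g_k$ does not tend to infinity as $k\to+\infty$. For large $\rho$, there are arbitrarily large $l$ with $g_l<\log\rho$, and there is some index at which $g_k\ge\log\rho$. Hence some $k$ satisfies $g_k\ge\log\rho>g_{k+1}$. Take $t=k$, $b=k+1$, $\delta=1$ and $H=\rho$.

Suppose next that $g_k\to\infty$ and $g_{k+1}\le g_k^C$ for $k\ge k_0$. For large $\rho$, the first $k\ge k_0$ with $g_k\ge\log\rho$ exceeds $k_0$. Thus $g_{k+1}\le N:=\lceil(\log\rho)^{C^2}\rceil$. Split $[k+1,k+2]$ into $N$ equal intervals. On one of them, say $[b,b+1/N]$, the function $\log T$ increases by at most one. Take this $b$, with $t=k$, $\delta=1/N$ and $H=e$. Together with Corollary~\ref{cor:iff}, these cases prove the claim for tame $T$.

Finally, suppose only that $g_k\to\infty$. We use the argument of Borel's growth lemma. Fix $k$ with $g_k\ge2$, and define
\[
W(x)=\log\{T(x)/T(k)\},\qquad b_0=k+1,\qquad b_{i+1}=b_i+1/W(b_i).
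\]
As long as $W$ more than doubles at each step, the points stay below $k+1+2/g_k\le k+2$. Since $W(k+2)<\infty$, there is a first $i$ with $W(b_{i+1})\le2W(b_i)$, and $b_i\le k+2$. Put $\log\rho_k=W(b_i)\ge g_k$. Taking $t=k$, $b=b_i$, $\delta=1/\log\rho_k$ and $H=\rho_k$ gives $K(\rho_k)=O(\log\rho_k)$, with $\rho_k\to\infty$.

Let $n_k$ be the last $n$ with $p_n^5\le\rho_k$. By (A1),
\[
K(p_{n_k}^5)\le K(\rho_k)=O(\log p_{n_k+1})=O(\log p_{n_k}).
\]
Theorem~\ref{thm:upper} gives the optimal rate along $(n_k)$.

(b) and (c). If $\gamma<\infty$, then $T>0$, and Lemma~\ref{lem:low}(b) applies with $U=T$ and $\omega_U=\omega$. For every $\gamma'>\gamma$ we have $\omega(x)<e^{\gamma'x}$ for large $x$. Taking $x=\log(c\rho)/\gamma'$ and letting $\gamma'\downarrow\gamma$ gives
\[
\liminf_{\rho\to\infty}\frac{K(\rho)}{\log^2\rho}\ge\frac1{2\gamma^2},
\]
where the right side is infinite if $\gamma=0$. Since $\log(p/n)\ge\kappa\log p$ and $n/s\succ\log^2p$, Theorem~\ref{thm:lower} gives the lower bounds in (b) and (c).

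Now let $0<\gamma<\infty$ and $r\ge e$, and put $x=1+(\log r)/\gamma$. Since $\omega(x)\ge e^{\gamma x}>r$, some $t$ satisfies $T(t+x)\ge rT(t)$. Apply Lemma~\ref{lem:up} with $b=t+x$, $m=T(b)$, $\delta=1$ and $H=\omega(1)$. It gives a $\rho$-flat $F$ with
\[
c(F;r)\le\tfrac12\big(\sqrt{2\log\rho}+2+(\log r)/\gamma\big)^2+\log r+O(1).
\]
The choice $r=\rho$ proves the limit in (b). The choice $r=p^5$ and $\log\rho=\log^2p$ gives $c(F;p^5)=O(\log^2p)$. Theorem~\ref{thm:upper} then applies with $L\asymp\log^2p$ and $sL/\log\rho=O(s)$, and yields both rates in (b). \qed

\bigskip
\noindent\emph{Proof of Proposition~\ref{prop:table}.}
ReLU and $\Phi$ are tame and have $\gamma=\infty$. For softplus, sigmoid and $e^t$, the derivative of $\log T$ lies in $(0,1]$ and tends to one at $-\infty$, so $\gamma=1$. These five cases follow from Theorem~\ref{thm:gap}, Lemma~\ref{lem:basic} and Theorem~\ref{thm:lower}.

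GELU and SiLU both lie between $1/2$ and $2$ on $[1,2]$. We use Lemma~\ref{lem:up} with $b=\delta=1$, $m=1/2$ and $H=4$. On the negative axis, GELU satisfies $|T(x)|\le\phi(x)$. We may therefore take $t=-\sqrt{2\log r}$, which gives $K(\rho)=O(\log\rho)$. On the negative axis, SiLU satisfies $|T(x)|\le e^{x/2}$. We may take $t=-2\log(2r)$, which gives $c(F;r)=O(\log\rho+\log^2r)$. The upper bounds for SiLU then follow as in the proof of Theorem~\ref{thm:gap}(b).

For the remaining lower bounds, apply Lemma~\ref{lem:low}(b) as follows.
\begin{itemize}
\item For SiLU, take $U(t)=(1+|t|)/(1+e^{-t})$. Then $\omega_U(x)\le(1+x)e^x$, so $K(\rho)\succeq\log^2\rho$.
\item For the identity and leaky ReLU, take $U(t)=1+|t|$. For ELU, take $U(t)=1+\max(t,0)$. Then $\omega_U(x)\le1+x$, so $K(\rho)\succeq\rho^2$.
\item For tanh, take $U=1$. Then $\omega_U=1$, so $K(\rho)=\infty$ for large $\rho$.
\end{itemize}
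Theorem~\ref{thm:lower} converts these bounds into the stated lower bounds on the rates. \qed

\bigskip
\noindent\emph{Proof of Theorem~\ref{thm:tails}.}
Lemma~\ref{lem:low}(a) gives $K(\rho)\ge-\log P(V\ge c\rho)$ for large $\rho$. So $K(\rho)=O(\log\rho)$ implies the polynomial lower bound on the tail.

Conversely, assume this bound. Put $b=(2\rho\,\E V^q)^{1/q}$, and let $F$ be the distribution function of $V/b$. Markov's inequality gives $F(1)\ge1-1/(2\rho)$, so $F$ is $\rho$-flat. Put $x=\rho b$ and $x'=(2x^C\,\E V^q)^{1/q}$. For large $\rho$, we have $P(V\ge x)\ge x^{-C}$ and $P(V>x')\le x^{-C}/2$. Therefore
\[
\int_{[\rho,\infty)}\lambda^{-1}dF\ge\frac b{x'}\,P(x\le V\le x')\ge\frac b{2x'x^C}.
\]
The right side is a constant times a power of $\rho$, so $K(\rho)=O(\log\rho)$. Corollary~\ref{cor:iff} completes the proof. \qed

\bigskip
\noindent\emph{Proof of Proposition~\ref{prop:ex}.}
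(a) The function $T$ is tame and has $\gamma=\infty$. The claim for $\cA=\R$ follows from the proof of Theorem~\ref{thm:gap}(a) and Lemma~\ref{lem:basic}.

Let $\cA=\{0\}$. We have $\E V^{-1}<\infty$, and $P(V\ge x)=\Phi(-(\log x)^{1/\nu})$ for $x\ge1$. Lemma~\ref{lem:low}(a) gives $K(\rho)\succeq(\log\rho)^{2/\nu}$. For the reverse bound, let $F$ be the distribution function of $V/\rho^2$. Since $T(\sqrt{2\log\rho})\le\rho^2$, we have $F(1)\ge1-1/(2\rho)$, and $F$ is $\rho$-flat. Put $t=(3\log\rho)^{1/\nu}$. For $\alpha\in[t,t+1]$ we have $\rho\le V/\rho^2\le\exp\{(t+1)^\nu\}$. Hence
\[
c(F;\rho)\le(t+1)^2/2+(t+1)^\nu+1=O\big((\log\rho)^{2/\nu}\big).
\]

(b) Put $u=\rho^2$, and let $F$ be the distribution function of $e^uV$. Then $F(e^v)=\Phi(-\log(u-v))$ for $v<u$. Recall that $x\le\phi(x)/\Phi(-x)\le x+1$ for $x\ge0$. For large $\rho$ and $0\le v\le u/2$, it follows that
\begin{equation}\label{eq:gomp}
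\frac1u\le\frac d{dv}\log F(e^v)\le\frac{2(1+\log u)}u\le\frac1\rho .
\end{equation}
For $v\ge u/2$ and large $\rho$,
\[
\log\frac{F(e^v)}{F(1)}\le-\log\Phi(-\log u)\le\log^2u\le\frac v\rho .
\]
Thus $F$ is $\rho$-flat. The lower bound in \eqref{eq:gomp} gives $F(e\rho)-F(\rho)\ge F(1)/u$. Therefore $\int_{[\rho,\infty)}\lambda^{-1}dF\ge F(1)/(e\rho^3)$, that is, $c(F;\rho)\le3\log\rho+1$. \qed

\end{document}
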